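# Classification below the pixel scale in an image deformation model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binary classification of $d\times d$ images is studied, where every image shows a random affine deformation of one of two Lipschitz templates. Existing results need the aligned templates to have an $L^2$-distance $D$ of order at least $1/d$, and this order is necessary for a deformation fixed in advance. It is shown that random deformations can lower this limit. Below the scale $1/d$ the worst-case Bayes risk has the exact order $\min\{1,D^{-2}d^{-2-j}\}$. Here $j=0$ for random translations, $j=1$ if random scalings are added, and $j=2$ if random rotations are added as well and the templates are not elliptically symmetric. Under Gaussian pixel noise of level $\sigma\le1$ the critical distance is $d^{-1}\max\{d^{-j/2},\sigma^{1/3}\}$. A convolutional neural network attains the noiseless bound from polynomially many observations.

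*AMS classification:* Primary 62H30; secondary 62H35, 62C20.

*Key words and phrases:* Bayes risk, image classification, image deformation, random lattices, separation rate.

## 1. Introduction

### 1.1. Image deformation

We use the model of Chen, Langer and Schmidt-Hieber (2024) in the form studied by Kohler and Sänger (2026). Two templates $f_0,f_1:\mathbb R^2\to[0,\infty)$ are given. A class $k\in\{0,1\}$, a deformation $A$ from a class $\mathcal A$ and a brightness $\eta>0$ are drawn independently. The label is $Y=2k-1$, and the image $X$ has the entries

$$X_{i,l}=d^2\,\eta\int_{[(i-1)/d,\,i/d]\times[(l-1)/d,\,l/d]}f_k(A(u))\,du\qquad(i,l=1,\dots,d).\tag{1}$$

The deformations are those of the main example of Kohler and Sänger,

$$A(u)=Bu+\tau,\qquad B=R_\gamma\begin{pmatrix}\xi&0\\0&\xi'\end{pmatrix},$$

where $R_\gamma$ is the rotation by the angle $\gamma$. We distinguish three cases:

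- $j=0$: only $\tau$ is random, $\xi=\xi'=1$ and $\gamma=0$.
- $j=1$: $\tau,\xi,\xi'$ are random and $\gamma=0$.
- $j=2$: $\tau,\xi,\xi',\gamma$ are random.

The distance between the classes is measured by their separation quantity

$$\operatorname{sep}(f_0,f_1)=\max_{k\in\{0,1\}}\ \inf_{A,A'\in\mathcal A,\ a\in\mathbb R,\ s\in\mathbb R^2}\frac{\|a\,f_{1-k}\circ A'(\cdot+s)-f_k\circ A\|_2}{\|f_k\|_2}.\tag{2}$$

### 1.2. Earlier results in this model

The bounds for convolutional neural networks (CNNs) in Langer and Schmidt-Hieber (2022) and in Kohler and Sänger (2026) require a separation of order $d^{-1/2}$. Langer and Schmidt-Hieber (2022, Theorem 3.4) show that image alignment classifies perfectly at a separation of order $1/d$. They work with translations and scalings, and with point values instead of pixel averages.

Their Theorem 3.5 is a matching lower bound: for a given deformation there are two templates at a distance of order $1/d$ which generate the same image. These templates are chosen after the deformation, so their difference can be adapted to the pixel grid. In the statistical model the templates come first and the deformation is random. The lower bound therefore does not say how often an ambiguous image occurs. We ask how large the Bayes risk can be when the separation is smaller than $1/d$.

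### 1.3. Main results

For a separation $D\le c/d$ we determine the worst-case Bayes risk up to constants. We also determine the critical separation, with and without Gaussian pixel noise of standard deviation $\sigma\le1$.

| Random deformations | Worst-case Bayes risk | Critical $D$ | Critical $D$ with noise |
|---|---|---|---|
| translations | $1$ | $d^{-1}$ | $d^{-1}$ |
| and scalings | $\min\{1,D^{-2}d^{-3}\}$ | $d^{-3/2}$ | $d^{-3/2}+\sigma^{1/3}/d$ |
| and rotations | $\min\{1,D^{-2}d^{-4}\}$ | $d^{-2}$ | $d^{-2}+\sigma^{1/3}/d$ |

At equal separation, more unknown deformation parameters thus make the worst case easier. In the last row a separation $D$ requires about $1/D$ pixels instead of $1/D^2$, although the classifier sees a single image and does not know the deformation.

The reason is as follows. One ambiguous image only shows that a difference of two deformed templates has vanishing pixel averages. If ambiguity has positive probability, then it occurs at four translations which form a small rectangle. The mixed difference of these four images reveals function values at the pixel corners, and the corners form a random lattice which is hard to avoid.

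The main difficulty is that the competing explanation of an image uses its own deformation, which may change irregularly between the four positions. We control this change through the moments of the image.

### 1.4. Discussion of related results

Deformable templates go back to Grenander (1969). Kohler and Walter (2023) analyze CNNs in a different model with rotations, where the resolution contributes an additional error term. Shahram and Milanfar (2006) treat resolution as a testing problem for two point sources. The benefit of randomizing the position of a quantizer is the principle of dithering (Gray and Stockham (1993)). We are not aware of an earlier bound on the Bayes risk in model (1) below the separation $1/d$.

Several of our tools are known. The Fourier analysis of randomly placed lattices is due to Kendall (1948). Lemma 5 adapts the analysis of randomly shifted and dilated lattice rules by Krieg and Novak (2017) and Ullrich (2017). Athreya (2015) uses a second moment to bound the probability that a random affine lattice misses a set. Lemma 4 is a continuous form of the counting argument of Kővári, Sós and Turán (1954). Determining the pose of an object from its moments is classical (Hu (1962)), and the test in the proof of Theorem 2 follows Le Cam (1973).

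### 1.5. Notation

The Euclidean norm is $\|\cdot\|$; for an affine map it is applied to the coefficients. The norm of $L^p(\mathbb R^2)$ is $\|\cdot\|_p$, and $\hat\phi(\omega)=\int\phi(x)e^{-2\pi i\omega\cdot x}dx$. The unit vectors of $\mathbb R^2$ are $e_1,e_2$, and $x^\alpha$ is a monomial of degree $|\alpha|$. We set

$$\Gamma=d^{-1}\mathbb Z^2,\qquad\|\phi\|_d^2=d^{-2}\sum_{z\in\Gamma}\phi(z)^2 .$$

An image is regarded as a function on $\Gamma$ by placing $X_{i,l}$ at $(i/d,l/d)$ and extending by zero.

We write $a\lesssim b$ or $a=O(b)$ if $|a|\le cb$ for a constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants may depend on the quantities fixed in Assumptions 1–3 and on the function $f_*$ of Section 3. They do not depend on $d,n,D,\sigma$ or on $f_0,f_1$. Throughout, $d$ exceeds a sufficiently large constant.

### 1.6. Outline

Section 2 defines the risk and the CNN estimate. Section 3 states the results, and Section 4 contains the proofs.

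## 2. Definition of the risk and of the estimate

Let $\Xi$ be a $d\times d$ matrix of independent standard normal variables, independent of $(X,Y)$. For $\sigma\ge0$ the Bayes risk is

$$R^*(f_0,f_1,\sigma)=\inf_C\mathbf P\{C(X+\sigma\Xi)\ne Y\},$$

where the infimum runs over all measurable classifiers. For the class $\mathcal F$ of templates specified in Section 3 we set

$$R_d(D,\sigma)=\sup\{R^*(f_0,f_1,\sigma):\ f_0,f_1\in\mathcal F,\ \operatorname{sep}(f_0,f_1)\ge D\},$$

with $\sup\emptyset=0$.

Our estimate uses independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$. Write $\bar X=X/\|X\|$. We take the normalized training images as filters and apply global max-pooling:

$$o_i(X)=\max_{s\in\Gamma\cap[0,1)^2}\Big(\sum_{z\in\Gamma}\bar X_i(z)\,\bar X(z+s)\Big)_+ .$$

With $\max\emptyset=0$ we define

$$\hat C_n(X)=\operatorname{sign}\Big(\max_{i:Y_i=1}o_i(X)-\max_{i:Y_i=-1}o_i(X)\Big).\tag{3}$$

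This is the network (42) of Kohler and Sänger (2026), with the training images in place of the unknown deformed templates.

## 3. Main results

**Assumption 1.** *The random parameters of $A$ range over a compact box with nonempty interior on which $\xi,\xi'>0$, and $\mathcal A$ is the corresponding class of maps. Their joint density is bounded, and bounded away from zero, on this box. The brightness lies in a compact subinterval of $(0,\infty)$, and $0<\mathbf P\{Y=1\}<1$. There is a closed disc $\Omega\subseteq[0,1]^2$ with $A^{-1}(\Omega)\subseteq[0,1]^2$ for all $A\in\mathcal A$.*

**Assumption 2.** *Each template $f$ is nonnegative, is supported in $\Omega$, has integral one and is Lipschitz continuous with constant $C_L$.*

In the presence of rotations we also need the object to have an orientation.

**Assumption 3.** *If $j=2$, then for fixed $r\in\mathbb N$ and $\kappa>0$ each template satisfies*

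$$\Big\|\Big(\int f(x)\,V(x)\cdot\nabla x^\alpha\,dx\Big)_{|\alpha|\le r}\Big\|\ge\kappa\|V\|\quad\text{for all affine }V:\mathbb R^2\to\mathbb R^2.\tag{4}$$

**Remark 1.** Every template which is not elliptically symmetric satisfies (4) for some $r$ and $\kappa$. Otherwise, by finite dimensionality, a single $V\ne0$ makes the integrals vanish for all $\alpha$. Then $\operatorname{div}(fV)=0$, so the affine flow of $V$ preserves $f\,dx$. In coordinates in which $f$ has mean zero and identity covariance, this flow is the rotation group, and hence $f$ is radial. In particular, mirror symmetries and other finite symmetry groups are allowed.

Let $\mathcal F$ be the class of templates satisfying Assumptions 2 and 3. We suppose that $C_L$, $r$ and $1/\kappa$ are large enough for some $f_*\in C^2(\mathbb R^2)$ to satisfy these assumptions with $C_L/2$ and $2\kappa$. This is needed only for the lower bounds.

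**Theorem 1.** *Let Assumptions 1–3 hold and let $j\in\{0,1,2\}$. There are constants $c_1,\dots,c_4>0$ such that for $0<D\le c_1/d$*

$$c_2\cdot\min\Big\{1,\frac1{D^2d^{2+j}}\Big\}\le R_d(D,0)\le c_3\cdot\min\Big\{1,\frac1{D^2d^{2+j}}\Big\}.$$

*The upper bound holds for all $D>0$, and $R_d(D,0)=0$ for $D>c_4/d$.*

**Theorem 2.** *Let Assumptions 1–3 hold, let $0<\sigma\le1$ and set*

$$D^*=\frac1d\cdot\max\{d^{-j/2},\sigma^{1/3}\}.$$

*There are constants $c_5,c_6,c_7>0$ such that $R_d(D,\sigma)\ge c_5$ for $D\le c_6D^*$, and*

$$R_d(D,\sigma)\le c_7\cdot(D^*/D)^{1/4}\quad\text{for all }D>0.$$

**Theorem 3.** *Let Assumptions 1–3 hold and let $\operatorname{sep}(f_0,f_1)\ge D>0$. Then the estimate (3) satisfies*

$$\mathbf P\{\hat C_n(X)\ne Y\}\le c_8\cdot\Big(\frac1{D^2d^{2+j}}+\frac{d^{45}}n\Big).$$

**Remark 2.** By Theorem 2, the known limit $1/d$ is the correct one in all three cases when the noise level is constant. For $j\ge1$ the limit decreases like $\sigma^{1/3}$ until $\sigma$ reaches $d^{-3j/2}$.

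**Remark 3.** The exponents $1/4$ and $45$ are not claimed to be optimal. Theorem 3 shows that the bound of Theorem 1 can be reached with polynomial sample size and computing time, without knowledge of the templates. It makes no statement about gradient descent.

## 4. Proofs

### 4.1. A general result

Let $\mathbb L$ be the vector space of all affine maps of $\mathbb R^2$ if $j=2$, and of those with diagonal linear part if $j\le1$. Vectors are identified with constant maps. Let $Z_k$ have density $f_k$. For invertible $L\in\mathbb L$, the density of $L(Z_k)$ is

$$p_{k,L}=f_k\circ L^{-1}/|\det L|.$$

For $i=1,2$ define the commuting operators

$$\chi_i\phi(u)=\int_0^1\phi(u-te_i/d)\,dt,\qquad\Delta_i\phi(u)=\phi(u)-\phi(u-e_i/d).$$

Let $I_k(L)$ be the restriction of $\chi_1\chi_2p_{k,L}$ to $\Gamma$. Then

$$X=\frac{\eta}{\det B}\,I_k(A^{-1})\qquad\text{and}\qquad d^{-2}\sum_{z\in\Gamma}I_k(L)(z)=1.\tag{5}$$

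Set $\mathcal L=\{A^{-1}+s:A\in\mathcal A,\ s\in[-1,1]^2\}$. The deformations which make an image of class 0 ambiguous up to $\delta$ form the compact set

$$E_\delta=\{A\in\mathcal A:\ \|I_0(A^{-1})-I_1(L')\|_d\le\delta\text{ for some }L'\in\mathcal L\}.$$

We call such an $L'$ a *partner* of $A$. All our upper bounds follow from the next result, which also holds with the two classes interchanged.

**Theorem 4.** *Let Assumptions 1–3 hold, let $\operatorname{sep}(f_0,f_1)\ge D>0$ and set $\varepsilon=d^{-1-j/2}$.*

**a)** *If $\delta\ge0$ and $E_\delta\ne\emptyset$, then $D\le c_4(\delta+1/d)$.*

**b)** *For $0\le\delta\le1/d$,*
$$\mathbf P\{A\in E_\delta\}\lesssim\frac{\varepsilon^2}{D^2}+\frac{\delta^{1/3}}D.$$

**c)** *For $0\le\delta\le1/d$,*
$$\mathbf P\{A\in E_\delta\}\lesssim\Big(\frac{\varepsilon+(\delta/d^2)^{1/3}}{D}\Big)^{1/3}.$$

The proof occupies Sections 4.2–4.5.

### 4.2. Alignment by moments

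For $j\le1$, inequality (4) holds automatically for $V\in\mathbb L$, with $r=2$ and a constant $\kappa$. Indeed, if $V_i(x)=a_i+b_ix_i$, the monomials $x_i$ and $x_i^2$ give two linear forms in $(a_i,b_i)$. Their determinant is twice the variance of $x_i$ under $f$, and this variance is bounded below because $f$ is bounded.

Define
$$\mu_k(L)=\big(\mathbf E\,(L(Z_k))^\alpha\big)_{|\alpha|\le r}.$$
On any fixed compact set of invertible $L\in\mathbb L$, the second derivatives of $\mu_k$ are bounded, and

$$\|\mu_k'(L)V\|\gtrsim\|V\|\qquad(V\in\mathbb L).\tag{6}$$

To see (6), apply (4) to $L_{\rm lin}^{-1}V$, where $L_{\rm lin}$ is the linear part of $L$. Then use that the change of basis from $x^\alpha$ to $(Lx)^\alpha$ and its inverse are bounded.

For a finitely supported function $v$ on $\Gamma$ we define discrete moments, cumulative sums and a weak norm by

$$\Lambda v=\Big(d^{-2}\sum_zz^\alpha v(z)\Big)_{|\alpha|\le r},\qquad\Sigma v(z)=d^{-2}\sum_{z_1'\le z_1,\ z_2'\le z_2}v(z'),$$

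$$\|v\|_*=d^{-1}\|v\|_d+\|\Lambda v\|+\sup_z|\Sigma v(z)|.$$

We apply these only to functions supported in a fixed bounded set. For such functions, the Cauchy–Schwarz inequality and summation by parts give

$$\|v\|_*\lesssim\|v\|_d\lesssim\sup|v|,\qquad\|d\Delta_iv\|_*\lesssim\sup|v|,\qquad\|\Lambda(d\Delta_iv)\|\lesssim\|\Lambda v\|.\tag{7}$$

The last bound holds because $d\,(z^\alpha-(z+e_i/d)^\alpha)$ is a polynomial of degree at most $r$ with bounded coefficients.

**Lemma 1.** *Let $L\in\mathcal L$ and $I=I_k$. Let the norms of $V,\tilde V,V_2\in\mathbb L$ be at most a sufficiently small constant.*

**a)** *We have*
$$\|I(L+V)-I(L+\tilde V)\|_d\lesssim\|V-\tilde V\|\lesssim\|\Lambda(I(L+V)-I(L+\tilde V))\|.$$

**b)** *The mixed difference $Q(V,V_2)=I(L+V+V_2)-I(L+V)-I(L+V_2)+I(L)$ satisfies*
$$\|Q(V,V_2)-Q(\tilde V,V_2)\|_*\lesssim\|V-\tilde V\|\cdot\|V_2\|.$$

**Proof.** For $L$ in a small neighborhood of $\mathcal L$ and $V\in\mathbb L$, consider the vector field $F=p_{k,L}\cdot V\circ L^{-1}$. The continuity equation and $\chi_i\partial_i=d\Delta_i$ give

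$$I'(L)V=-\chi_1\chi_2\operatorname{div}F=-d\Delta_1\chi_2F_1-d\Delta_2\chi_1F_2 .$$

This is immediate for smooth $f_k$. It extends to Lipschitz $f_k$ by uniform approximation, because the last expression contains no derivative of $f_k$.

The field $F$ has Lipschitz constant $O(\|V\|)$. The first representation therefore yields

$$\|I'(L)V\|_d\lesssim\|V\|,\qquad\Lambda I'(L)V=\mu_k'(L)V+O(\|V\|/d).$$

Replacing $L$ by a nearby $\tilde L$ changes $F$ uniformly by $O(\|L-\tilde L\|\|V\|)$. The second representation and (7) therefore yield

$$\|I'(L)V-I'(\tilde L)V\|_*\lesssim\|L-\tilde L\|\cdot\|V\|.$$

Part a) follows from these three bounds and (6) by integrating along the segment from $L+\tilde V$ to $L+V$. Part b) follows because the derivative of $Q$ in its first argument is $I'(L+V+V_2)-I'(L+V)$. □

For $A\in E_\delta$ with partner $L'$ we write

$$q=p_{0,A^{-1}}-p_{1,L'}.$$

This function has a bounded Lipschitz constant, and $\|\chi_1\chi_2q\|_d\le\delta$. Hence $\|q\|_2\le\delta+O(1/d)$.

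On the other hand, if $L'=A'^{-1}+s$ and $A'$ has linear part $B'$, then

$$q=\det B\cdot f_0\circ A-\det B'\cdot f_1\circ A'(\cdot-s).$$

After rescaling and shifting, $q$ is therefore admissible in both infima in (2). Since $\|f_k\|_2\ge1$, we get

$$D\lesssim\|q\|_2\lesssim\delta+1/d.\tag{8}$$

The next lemma reduces all these functions $q$ to a bounded number of fixed functions.

**Lemma 2.** *Let $\delta\le1/d$. Then $E_\delta$ is a union of $O(1)$ nonempty compact sets $E$ with the following property. There are a partner $L'_A$ for every $A\in E$, and a function $g$ with bounded support and bounded Lipschitz constant, such that for all $A,\tilde A\in E$ and $|\alpha|\le r$*

$$\|A\circ L_A'-\tilde A\circ L'_{\tilde A}\|+\|q-\det B\cdot g\circ A\|_\infty+\Big|\int x^\alpha g\,dx\Big|\lesssim\delta+d^{-2}.\tag{9}$$

*Moreover, $\|g\|_2\gtrsim D$.*

**Proof.** Let $L'$ be a partner of $A$, and put $N=A\circ L'$ and $\psi(u)=(A(u))^\alpha$. Write $P_z$ for the pixel with upper right corner $z$, and $\bar q_z$ for the average of $q$ over it. Then

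$$\mathbf E Z_0^\alpha-\mathbf E(N(Z_1))^\alpha=\int\psi q=\sum_z\int_{P_z}(\psi-\psi(z))(q-\bar q_z)+\sum_z\bar q_z\int_{P_z}\psi=O(d^{-2}+\delta).$$

Thus $\mu_1(N)=\mu_0(\mathrm{id})+O(d^{-2}+\delta)$.

The maps $N$ lie in a fixed compact set of invertible elements of $\mathbb L$. By (6), this set is covered by $O(1)$ closed balls on each of which $\|\mu_1(N)-\mu_1(\tilde N)\|\gtrsim\|N-\tilde N\|$. For one such ball, let $E$ consist of all $A$ which have a partner with $N$ in the ball, and choose such a partner. Any two of the resulting maps $N$ differ by $O(d^{-2}+\delta)$.

Fix one of them, $N_*$, and set $g=f_0-p_{1,N_*}$. We have $q=\det B\cdot(f_0-p_{1,N})\circ A$ and $\|p_{1,N}-p_{1,N_*}\|_\infty\lesssim\|N-N_*\|$. This gives (9). The last assertion is (8) for $N=N_*$. □

### 4.3. From pixel averages to point values

For $h_1,h_2\in\mathbb R$ and $a,b\in\{0,1\}$ put $h_{ab}=(ah_1,bh_2)$. We call $A$ an *$(h_1,h_2)$-corner* of $E$ if all four maps $A(\cdot-h_{ab})$ belong to $E$. Their inverses are $A^{-1}+h_{ab}$. Let

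$$\mathcal T=\{\chi_1\chi_2,\ \Delta_1\chi_2,\ \chi_1\Delta_2,\ \Delta_1\Delta_2\}.$$

**Lemma 3.** *Let $\delta\le1/d$ and $0<|h_1|,|h_2|\le h\le1/d$. Let $E$ be as in Lemma 2, and let $A$ be an $(h_1,h_2)$-corner of $E$. Set*

$$W=\|\Lambda q\|+\|\Lambda\chi_1q\|+\|\Lambda\chi_2q\|.$$

*Then*

$$\max_{z\in\Gamma}|q(z)|\lesssim W+h+\frac\delta{|h_1h_2|}\tag{10}$$

*and*

$$\max_{T\in\mathcal T}\|Tq\|_d\lesssim d^{-2}+h+\frac\delta{d^2|h_1h_2|}.\tag{11}$$

**Proof.** Write $L=A^{-1}$, $L'=L_A'$ and $w=W+h$. The functions $q$, $\chi_1q$ and $\chi_2q$ differ from $\chi_1\chi_2q$ by $O(1/d)$, so $w\lesssim1/d$. Define on $\Gamma$

$$v_{ab}=I_0(L+h_{ab})-I_1(L'+h_{ab})=\chi_1\chi_2q(\cdot-h_{ab}),\qquad v=v_{11}-v_{10}-v_{01}+v_{00}.$$

In the *first step* we bound the moments of these functions. Let $H_i\phi(u)=\int_0^1\phi(u-th_ie_i)\,dt$. Direct integration gives

$$v_{10}-v_{00}=-dh_1\Delta_1\chi_2H_1q,\qquad v_{01}-v_{00}=-dh_2\chi_1\Delta_2H_2q,\qquad v=d^2h_1h_2\Delta_1\Delta_2H_1H_2q.\tag{12}$$

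The functions $H_1q$, $H_2q$ and $H_1H_2q$ differ from $q$ uniformly by $O(h)$, and $\|v_{00}\|_d\le\delta$. So (7) implies

$$\|\Lambda v_{10}\|\lesssim\delta+|h_1|w,\qquad\|\Lambda v_{01}\|\lesssim\delta+|h_2|w,\qquad\|\Lambda v\|\lesssim|h_1h_2|w.\tag{13}$$

In the *second step* we bound the first differences of the partners. Write the partner of $A(\cdot-h_{ab})$ as $L'+h_{ab}+y_{ab}$. If $N_{ab}$ is the composition of $A(\cdot-h_{ab})$ with this partner, then $y_{ab}=L\circ N_{ab}-L\circ N_{00}$. Hence $y_{00}=0$, and $\|y_{ab}\|\lesssim1/d$ by (9). In particular, Lemma 1 applies to all perturbations of $L'$ below.

By the definition of a partner,

$$\big\|v_{ab}-\big(I_1(L'+h_{ab}+y_{ab})-I_1(L'+h_{ab})\big)\big\|_d\le\delta.\tag{14}$$

Lemma 1 a) gives $\|y_{10}\|\lesssim\|\Lambda v_{10}\|+\delta$ and $\|v_{10}\|_d\lesssim\|y_{10}\|+\delta$, and likewise for the index $01$. With (13) we obtain

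$$\|y_{10}\|+\|v_{10}\|_d\lesssim\delta+|h_1|w,\qquad\|y_{01}\|+\|v_{01}\|_d\lesssim\delta+|h_2|w.\tag{15}$$

In the *third step* we bound the mixed difference. Put $V_1=h_{10}+y_{10}$, $V_2=h_{01}+y_{01}$ and $y=y_{11}-y_{10}-y_{01}$. Let $Q$ be the mixed difference of $I_1$ at $L'$. By (14) we have $v=v'+v''+v'''$, where $\|v'''\|_d\le4\delta$ and

$$v'=I_1(L'+V_1+V_2+y)-I_1(L'+V_1+V_2),\qquad v''=Q(V_1,V_2)-Q(h_{10},h_{01}).$$

Since $Q$ is symmetric, Lemma 1 b) and (15) yield

$$\|v''\|_*\lesssim\|y_{10}\|\cdot\|V_2\|+\|y_{01}\|\cdot|h_1|\lesssim\delta/d+|h_1h_2|w.$$

Lemma 1 a) and (13) then yield

$$\|v'\|_d\lesssim\|\Lambda v'\|\lesssim\|\Lambda v\|+\|v''\|_*+\delta\lesssim\delta+|h_1h_2|w.$$

Using the definition of $\|\cdot\|_*$ and $w\lesssim1/d$, we conclude that

$$\sup_z|\Sigma v(z)|\lesssim\delta+|h_1h_2|w,\qquad\|v\|_d\lesssim\delta+|h_1h_2|.\tag{16}$$

In the *fourth step* we deduce the assertions. By (12) we have $\Sigma v=h_1h_2H_1H_2q$ on $\Gamma$, so the first bound in (16) gives (10). The second bound in (16), together with (12), gives (11) for $T=\Delta_1\Delta_2$.

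For $T=\Delta_1\chi_2$, (12) and (15) give

$$\|Tq\|_d\lesssim h+\frac{\delta}{d|h_1|}+\frac wd.$$

This implies (11) because $d|h_2|\le1$. The case $T=\chi_1\Delta_2$ is symmetric, and $\|\chi_1\chi_2q\|_d\le\delta$. □

Outside a set of small probability, every point of $E$ is a corner of a rectangle whose area is not too small.

**Lemma 4.** *Let $E\subseteq\mathcal A$ be compact and let $h,\theta\in(0,1]$. Let $E'$ be the set of all $A\in E$ which are not an $(h_1,h_2)$-corner of $E$ for any $|h_1|,|h_2|\le h$ with $|h_1h_2|\ge\theta h^2$. Then $\mathbf P\{A\in E'\}\lesssim\theta^{1/3}$.*

**Proof.** The set $E\setminus E'$ is compact, so $E'$ is measurable. Fix $B$ and parametrize $A$ by $t=-B^{-1}\tau$. Cover the range of $t$ by $O(h^{-2})$ axis-parallel squares of side $h$. Rescale one of them to $[0,1]^2$, and let $F\subseteq[0,1]^2$ correspond to $E'$.

For $t_2\ne t_2'$, the set of all $t_1$ with $(t_1,t_2)\in F$ and $(t_1,t_2')\in F$ has diameter at most $\theta/|t_2-t_2'|$. By the Cauchy–Schwarz inequality, the area of $F$ therefore satisfies

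$$|F|^2\le\int_0^1\Big(\int_0^1 1_F\,dt_2\Big)^2dt_1\le\int_0^1\!\!\int_0^1\min\Big\{1,\frac\theta{|t_2-t_2'|}\Big\}\,dt_2\,dt_2'\lesssim\theta^{2/3}.$$

Sum over the squares, integrate over the parameters of $B$, and use that the density is bounded. □

### 4.4. Random grids

The next lemma is the source of the exponents in Theorem 1. For $s\in\mathbb R^2$ define the random Riemann sum

$$S_s\phi=\frac{\det B}{d^2}\sum_{z\in\Gamma}\phi(A(z+s)).$$

**Lemma 5.** *Let $j\in\{1,2\}$, and let $\phi$ be Lipschitz continuous with support in a fixed bounded set. Then, uniformly in $s$,*

$$\mathbf E\Big|S_s\phi-\int\phi\Big|^2\lesssim\varepsilon^2\,\|\nabla\phi\|_2^2 .$$

**Proof.** For fixed $B$, the sum $S_s\phi$ is periodic in $\tau$ with respect to $B\Gamma$. Its mean is $\int\phi$, and its other Fourier coefficients have the moduli $|\hat\phi(dB^{-\top}m)|$, $m\in\mathbb Z^2\setminus\{0\}$. The integral of a nonnegative periodic function over the range of $\tau$ is at most a constant times its mean. By Parseval's identity it therefore suffices to bound the integral of

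$$\sum_{m\ne0}|\hat\phi(dB^{-\top}m)|^2$$

over the parameters of $B$.

Substitute $a=1/\xi$ and $b=\xi/\xi'$. Then $B^{-\top}m=aR_\gamma m_b$, where $m_b=(m_1,bm_2)$ and $\|m_b\|\asymp\|m\|$. Fix $b$.

If $j=2$, polar coordinates give

$$\iint|\hat\phi(daR_\gamma m_b)|^2\,da\,d\gamma\lesssim(d\|m\|)^{-4}\int_{\mathbb R^2}\|\omega\|^2|\hat\phi(\omega)|^2d\omega\lesssim(d\|m\|)^{-4}\|\nabla\phi\|_2^2.$$

If $j=1$, put $e=m_b/\|m_b\|$. Then

$$\int|\hat\phi(dam_b)|^2\,da\lesssim(d\|m\|)^{-3}\int_{\mathbb R}t^2|\hat\phi(te)|^2dt\lesssim(d\|m\|)^{-3}\|\nabla\phi\|_2^2.$$

For the last step, note that $2\pi it\,\hat\phi(te)$ is the one-dimensional Fourier transform of the integrals of $\partial_e\phi$ over the lines orthogonal to $e$. Apply Plancherel's identity, and the Cauchy–Schwarz inequality on the bounded support.

In both cases the sum over $m\ne0$ converges. □

To use (11), we must recover a function on $\Gamma$ approximately from its images under the operators in $\mathcal T$.

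**Lemma 6.** *Let $j\in\{1,2\}$ and $K\in\mathbb N$, and let $g$ be continuous with compact support. Then*

$$\|g\circ A\|_d\le K^2\sum_{T\in\mathcal T}\|T(g\circ A)\|_d+\mathcal R,$$

*where the random variable $\mathcal R$ satisfies $\mathbf E\mathcal R^2\lesssim\|g\|_2^2/K$.*

**Proof.** Let $J_i\phi(u)=K^{-1}\sum_{l=0}^{K-1}\phi(u-le_i/d)$ and

$$U_i=(\mathrm{Id}-J_i)+J_i\chi_i.$$

The operator $\mathrm{Id}-J_i$ is $\Delta_i$ followed by a combination of grid shifts of total weight at most $K$. Grid shifts preserve $\|\cdot\|_d$, so

$$\|U_1U_2\phi\|_d\le K^2\sum_{T\in\mathcal T}\|T\phi\|_d.$$

It remains to bound $\mathcal R=\|(\mathrm{Id}-U_1U_2)(g\circ A)\|_d$.

The operator $\mathrm{Id}-U_i=J_i(\mathrm{Id}-\chi_i)$ has the Fourier multiplier $\beta(\omega_i/d)$, where

$$\beta(t)=\frac1K\sum_{l=0}^{K-1}e^{-2\pi ilt}\cdot\Big(1-\int_0^1e^{-2\pi ist}\,ds\Big)\qquad\text{and}\qquad|\beta|\le2.$$

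For fixed $B$, the mean of $\mathcal R^2$ over a period in $\tau$ equals $\|(\mathrm{Id}-U_1U_2)(g\circ B)\|_2^2$. By Plancherel's identity this is at most a constant times

$$\int|\hat g(\omega)|^2\big(|\beta(\xi b_1)|^2+|\beta(\xi'b_2)|^2\big)\,d\omega,\qquad(b_1,b_2)=R_\gamma^\top\omega/d .$$

So it suffices to show that $\int_0^{\xi_+}|\beta(\xi b)|^2d\xi\lesssim1/K$ for all $b\in\mathbb R$, where $\xi_+$ bounds $\xi$ and $\xi'$.

If $|b|\xi_+\le1/2$, this follows from $|\beta(t)|\le(2K|t|)^{-1}\pi|t|$ for $0<|t|\le1/2$. Otherwise we use that the first factor of $\beta$ has period one and mean square $1/K$. The integral is then at most $4(|b|\xi_++1)/(|b|K)\le12\xi_+/K$. □

### 4.5. Proof of Theorem 4

Part a) is (8). For b) and c) we may assume $E_\delta\ne\emptyset$, so that $D\lesssim1/d$. Both bounds are then trivial for $j=0$. Let $j\ge1$. Since $E_0\subseteq E_\delta$, we may also assume $\delta>0$.

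It suffices to bound $\mathbf P\{A\in E\}$ for one of the sets $E$ of Lemma 2, with its function $g$. We have $\|\nabla(g^2)\|_2\lesssim\|g\|_2$. Lemma 5 and Chebyshev's inequality therefore give

$$\mathbf P\big\{S_0(g^2)\le\|g\|_2^2/4\big\}\lesssim\varepsilon^2/\|g\|_2^2\lesssim\varepsilon^2/D^2.\tag{17}$$

Note that $S_0(g^2)=\det B\cdot\|g\circ A\|_d^2$.

*Proof of b).* Let $h=cD$ with a small constant $c$, so that $h\le1/d$. We may assume $\varepsilon+\delta^{1/3}\le h$, since otherwise the bound is trivial. Then $\delta+d^{-2}\le h$.

Apply Lemma 4 with $\theta=\delta/h^3$. Outside an event of probability $O(\delta^{1/3}/D)$, every $A\in E$ is a corner with $\delta/|h_1h_2|\le h$.

For bounded $s$, the monomial $z^\alpha$ is a polynomial in $A(z+s)$ of the same degree with bounded coefficients. Hence (9) implies $W\lesssim\tilde W+\delta+d^{-2}$, where

$$\tilde W=\sum_{|\alpha|\le r}\Big(|S_0(x^\alpha g)|+\sum_{i=1}^2\int_0^1|S_{-te_i/d}(x^\alpha g)|\,dt\Big).$$

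Lemma 5 and the bound on $\int x^\alpha g$ in (9) show that $\mathbf E\tilde W^2\lesssim\varepsilon^2+\delta^2$.

At each of the corners above, (9) and (10) give

$$S_0(g^2)^{1/2}\le c_9(\tilde W+h),$$

with $c_9$ independent of $c$. Choose $c$ so small that $c_9h\le\|g\|_2/4$. Then either the event in (17) occurs, or $c_9\tilde W\ge\|g\|_2/4$. By Markov's inequality the latter has probability $O((\varepsilon^2+\delta^2)/D^2)$. Since $\delta\le\delta^{1/3}\le D$, we have $\delta^2/D^2\le\delta^{1/3}/D$, and b) follows.

*Proof of c).* Put $\rho=\varepsilon+(\delta/d^2)^{1/3}$. Then $\delta+d^{-2}\le\rho$, because $\delta\le1/d$. Let $K=\lfloor(cD/\rho)^{1/3}\rfloor$ with a small constant $c$. We may assume $K\ge1$.

Apply Lemma 4 with $h=K\rho\le cD\le1/d$ and $\theta=K^{-3}$. Outside an event of probability $O(1/K)$, every $A\in E$ is a corner with

$$\frac{\delta}{d^2|h_1h_2|}\le\frac{\rho^3}{\theta h^2}=K\rho.$$

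For such $A$, (9) and (11) give $\|T(g\circ A)\|_d\lesssim K\rho$ for all $T\in\mathcal T$. Lemma 6 then yields

$$S_0(g^2)^{1/2}\lesssim K^3\rho+\mathcal R\le cD+\mathcal R.$$

If $c$ is small enough, either the event in (17) occurs or $\mathcal R\gtrsim\|g\|_2$. The latter has probability $O(1/K)$. Altogether,

$$\mathbf P\{A\in E\}\lesssim1/K+\varepsilon^2/D^2\lesssim(\rho/D)^{1/3}.\qquad□$$

### 4.6. Templates for the lower bounds

Fix an open disc $\Omega_*\subseteq\Omega$, with center $x_*$, on which $f_*$ is bounded away from zero. Let $B_*$, $\xi_*$, $\xi'_*$ and $\gamma_*$ correspond to the center of the parameter box.

**Lemma 7.** *There is a constant $c_{10}>0$ with the following property. Let $g=\partial_e^2G\ne0$, where $e$ is a unit vector and $G\in C_c^\infty(\Omega_*)$. Assume that $g$ has Lipschitz constant at most $C_L/2$, and that*

$$\|g\|_\infty\le c_{10},\qquad\|G\|_1\le c_{10}\|g\|_2^2.$$

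*Then $f_*+g\in\mathcal F$ and $\operatorname{sep}(f_*,f_*+g)\gtrsim\|g\|_2$.*

**Proof.** We have $\int g=0$, and for small $c_{10}$ the perturbation preserves nonnegativity and (4). Hence $f_*+g\in\mathcal F$.

Take $k=1$ in (2). After a change of variables, the quotient is at least a constant times $\|\phi-g\|_2$. Here $\phi=af_*\circ\tilde A-f_*$, and $\tilde A$ is affine with linear part in a fixed compact set of invertible matrices.

If $|a|$ exceeds a large constant, then $\|\phi-g\|_2\ge1\ge\|g\|_2$. Otherwise the second derivatives of $\phi$ are bounded, so

$$\Big|\int\phi g\Big|=\Big|\int G\,\partial_e^2\phi\Big|\le\frac12\|g\|_2^2 .$$

The Cauchy–Schwarz inequality now gives $\|\phi-g\|_2\ge\|g\|_2/2$. □

### 4.7. Proof of Theorem 1

*Upper bound.* Predict $1$ if and only if $X$ is a positive multiple of $I_1(L')$ for some $L'\in\mathcal L$. By (5), this rule errs only if $Y=-1$ and $A\in E_0$. Theorem 4 a) and b) with $\delta=0$ give the upper bound and the last assertion.

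*Lower bound.* In the *first step* we construct a pattern of thin parallel ridges. Use the coordinates $(u,v)=dB_*^{-1}(x-x_*)$. Let $1\le M_1\le M_2\le c_{11}d$ be integers, where $c_{11}$ is a small constant.

Fix a nonzero $\varphi\in C_c^\infty(-1/8,1/8)$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to one on $[0,M_2]$ and zero outside $[-1/8,M_2+1/8]$, with $|\psi'|\lesssim1$. For a small constant $a>0$ set

$$g(x)=\frac ad\sum_{m=1}^{M_1}\varphi''(u-m)\,\psi(v).$$

This function is supported in $\Omega_*$, has Lipschitz constant $O(a)$ and satisfies $\|g\|_\infty\lesssim1/d$. It has the form $\partial_e^2G$ with $e=R_{\gamma_*}e_1$, and

$$\|g\|_2^2\asymp M_1M_2\,d^{-4},\qquad\|G\|_1\asymp M_1M_2\,d^{-5}.$$

By Lemma 7, the templates $f_0=f_*$ and $f_1=f_*+g$ belong to $\mathcal F$, and

$$\operatorname{sep}(f_0,f_1)\gtrsim\sqrt{M_1M_2}\,/\,d^2.\tag{18}$$

In the *second step* we bound from below the probability that all pixel averages of $g\circ A$ vanish. The pixels are the unit squares in the coordinates

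$$(u',v')=dA^{-1}(x)=B^{-1}B_*(u,v)+t,\qquad t=dB^{-1}(x_*-\tau).$$

Suppose that, for a small constant $c$,

$$|\xi-\xi_*|\le c/M_1,\qquad|\xi'-\xi_*'|\le c,\qquad|\gamma-\gamma_*|\le c/M_2.\tag{19}$$

Because $M_1\le M_2$, we then have $|u'-u-t_1|\le1/8$ on $[0,M_1+1]\times[-1,M_2+1]$. Moreover, $v'$ varies by at most $1/4$ on each of the two end strips

$$[0,M_1+1]\times[-1/8,0]\qquad\text{and}\qquad[0,M_1+1]\times[M_2,M_2+1/8].$$

If $t_1\in(1/4,3/4)+\mathbb Z$, each ridge lies within a single column of pixels. If in addition $t_2$ avoids two intervals of length $1/4$ modulo one, no line $\{v'=l\}$ with $l\in\mathbb Z$ meets an end strip.

Such a line is the graph of an affine function $v=\ell(u)$. Over $[0,M_1+1]$ it runs below both strips, between them, or above both. In each case $u\mapsto\int_{-\infty}^{\ell(u)}\psi$ is affine, so its integral against $\varphi''(u-m)$ is zero. Hence every ridge has integral zero over every pixel, and both classes produce the same image.

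For fixed $B$, the conditions on $t$ hold on a fixed positive fraction of the range of $\tau$. Since $(A,\eta)$ is independent of $Y$, (19) and Assumption 1 give

$$R^*(f_0,f_1,0)\gtrsim\begin{cases}1,&j=0,\\1/M_1,&j=1,\\1/(M_1M_2),&j=2.\end{cases}\tag{20}$$

In the *third step* we choose $M_1$ and $M_2$. Let $\nu=c_{12}D^2d^4$ with a large constant $c_{12}$, and set

$$M_2=\min\{\lceil\nu\rceil,\lfloor c_{11}d\rfloor\},\qquad M_1=\lceil\nu/M_2\rceil.$$

If $D\le c_1/d$ with $c_1$ small, then $M_1\le M_2$. Since $M_1M_2\ge\nu$, (18) gives $\operatorname{sep}(f_0,f_1)\ge D$. Finally,

$$M_1\lesssim1+D^2d^3\qquad\text{and}\qquad M_1M_2\lesssim1+D^2d^4,$$

so (20) is the asserted bound. □

### 4.8. Proof of Theorem 2

*Lower bound.* Independent noise cannot decrease the Bayes risk. So Theorem 1 covers the case $D\le c\,d^{-1-j/2}$, and it remains to treat $D\le c\,\sigma^{1/3}/d$.

Choose a unit vector $e$ such that both components of $B_*^\top e$ are nonzero. On an event whose probability is bounded away from zero, both components of $B^\top e$ are bounded away from zero.

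Put $\lambda=d\sigma^{-1/3}\ge d$, and fix a nonzero $\psi\in C_c^\infty(\Omega_*)$. For a small constant $a>0$ set

$$G(x)=a\lambda^{-3}\psi(x)\cos(\lambda e\cdot x),\qquad g=\partial_e^2G=\frac a\lambda\operatorname{Re}\big(\psi_\lambda(x)\exp(i\lambda e\cdot x)\big).$$

Here $\psi_\lambda=-\psi+O(1/\lambda)$ in the $C^2$-norm. Thus $g$ has Lipschitz constant $O(a)$, $\|g\|_\infty\asymp\|g\|_2\asymp1/\lambda$ and $\|G\|_1\lesssim\lambda^{-3}$. By Lemma 7, the templates $f_*$ and $f_*+g$ have separation at least a constant times $\sigma^{1/3}/d$.

On the event above, one integration by parts in each variable shows that the integral of $g\circ A$ over a pixel is $O(\lambda^{-3})$. For the same $(A,\eta)$, the images of the two classes therefore have Euclidean distance $O(d^3\lambda^{-3})=O(\sigma)$. Even a classifier which knows $(A,\eta)$ must then test two normal distributions whose means are $O(1)$ standard deviations apart. Its error probability is bounded away from zero.

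*Upper bound.* Let $t=D/D^*$. We may assume that $t$ exceeds a large constant. We first find $\delta$ with

$$\delta\ge t^{3/4}\sigma/d\qquad\text{and}\qquad\mathbf P\{A\in E_\delta\}\lesssim t^{-1/4}.\tag{21}$$

If $D>2c_4/d$, take $\delta=D/(2c_4)\ge t\sigma/(2c_4d)$. Then $E_\delta$ is empty by Theorem 4 a). Otherwise take

$$\delta=t^{3/4}(D^*)^3d^2=t^{-9/4}D^3d^2\le1/d.$$

Then $\varepsilon+(\delta/d^2)^{1/3}\le2t^{1/4}D^*$, and Theorem 4 c) gives (21).

Next, let $I,I'$ be of the form $I_k(L)$ with $k\in\{0,1\}$ and $L\in\mathcal L$, and let $b,b'$ lie in a fixed compact subinterval of $(0,\infty)$. By (5), $|b-b'|\lesssim\|bI-b'I'\|_d$. Since $\|I\|_d\asymp\|I'\|_d\asymp1$, it follows that

$$\|bI-b'I'\|_d\asymp|b-b'|+\|I-I'\|_d.\tag{22}$$

Let $\mathcal M_k$ be the set of all possible noiseless images of class $k$, and let $\zeta=c\delta$ with a small constant $c$. Choose a maximal $\zeta$-separated subset of $\mathcal M_0\cup\mathcal M_1$ with respect to $\|\cdot\|_d$. Label each of its points by a class to which it belongs, and predict the label of the point nearest to $X+\sigma\Xi$.

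By symmetry it suffices to consider $Y=-1$. If $A\notin E_\delta$, then by (22) all points of $\mathcal M_1$ are farther than $2\zeta$ from $X$. An error therefore requires the selected point to be farther than $2\zeta$ from $X$.

By (22) and Lemma 1 a), $\mathcal M_0\cup\mathcal M_1$ is a union of $O(1)$ uniformly bi-Lipschitz images of subsets of $\mathbb R\times\mathbb L$. Hence a ball of radius $l\zeta$ with $l\ge1$ contains $O(l^7)$ points of the net.

Let $X^\circ$ be a net point within $\zeta$ of $X$, and let $X'$ be a net point at distance $s\ge2\zeta$ from $X$. The hyperplane bisecting $X^\circ$ and $X'$ has Euclidean distance at least $d(s-\zeta)/2\ge ds/4$ from $X$. So $X'$ is selected with probability at most $\exp(-d^2s^2/(32\sigma^2))$.

By (21), the error probability is at most a constant times

$$t^{-1/4}+\sum_{l\ge2}l^7\exp\big(-c^2l^2t^{3/2}/32\big)\lesssim t^{-1/4}.\qquad□$$

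### 4.9. Proof of Theorem 3

Let $\delta=d^{-9}$. By symmetry it suffices to consider $Y=-1$. For $s\in\Gamma\cap[0,1)^2$ we have

$$\sum_z\bar X_i(z)\bar X(z+s)=1-\tfrac12\|\bar X_i(\cdot-s)-\bar X\|^2 .$$

Suppose that $X_i$ has class $k$ and deformation $A_i$. Then $X_i(\cdot-s)$ is a positive multiple of $I_k(A_i^{-1}+s)$. Applying (22) with $b=1/\|I\|_d$ and $b'=1/\|I'\|_d$ gives

$$\|\bar X_i(\cdot-s)-\bar X\|\asymp\|I_k(A_i^{-1}+s)-I_0(A^{-1})\|_d .$$

If $A\notin E_\delta$, it follows that $o_i(X)\le1-c_{13}\delta^2$ for all $i$ with $Y_i=1$. If $Y_i=-1$ and the parameters of $A_i$ are within $c\delta$ of those of $A$, with $c$ small, then Lemma 1 a) and the choice $s=0$ give $o_i(X)>1-c_{13}\delta^2$. So the prediction is correct whenever $A\notin E_\delta$ and such a training point exists.

For each label, partition the parameter box into $O(\delta^{-5})$ cells of diameter at most $c\delta$. A cell of probability $p$ contains the test point and no training point with probability $p(1-p)^n\le1/n$. Hence the probability that there is no suitable training point is $O(d^{45}/n)$.

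Finally, by Theorem 4 a), either $E_\delta$ is empty or $D\lesssim1/d$. In the second case Theorem 4 b) gives

$$\mathbf P\{A\in E_\delta\}\lesssim\frac{\varepsilon^2}{D^2}+\frac1{Dd^3}\lesssim\frac1{D^2d^{2+j}}.\qquad□$$

## References

Athreya, J. S. (2015). Random affine lattices. *Contemporary Mathematics*, 639. arXiv:1409.6355.

Chen, J., Langer, S. and Schmidt-Hieber, J. (2024). A novel statistical approach to analyze image classification. arXiv:2206.02151v2.

Gray, R. M. and Stockham, T. G. (1993). Dithered quantizers. *IEEE Transactions on Information Theory*, 39, 805–812.

Grenander, U. (1969). Foundations of pattern analysis. *Quarterly of Applied Mathematics*, 27, 1–55.

Hu, M.-K. (1962). Visual pattern recognition by moment invariants. *IRE Transactions on Information Theory*, 8, 179–187.

Kendall, D. G. (1948). On the number of lattice points inside a random oval. *Quarterly Journal of Mathematics*, 19, 1–26.

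Kohler, M. and Sänger, A. (2026). Learning of deep convolutional neural network image classifiers in an image deformation model. Preprint.

Kohler, M. and Walter, B. (2023). Analysis of convolutional neural network image classifiers in a rotationally symmetric model. *IEEE Transactions on Information Theory*, 69(8).

Kővári, T., Sós, V. T. and Turán, P. (1954). On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3, 50–57.

Krieg, D. and Novak, E. (2017). A universal algorithm for multivariate integration. *Foundations of Computational Mathematics*, 17, 895–916.

Langer, S. and Schmidt-Hieber, J. (2022). A statistical analysis of an image classification problem. arXiv:2206.02151v1 (first version of Chen, Langer and Schmidt-Hieber (2024)).

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1, 38–53.

Shahram, M. and Milanfar, P. (2006). Statistical and information-theoretic analysis of resolution in imaging. *IEEE Transactions on Information Theory*, 52, 3411–3437.

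Ullrich, M. (2017). A Monte Carlo method for integration of multivariate smooth functions. *SIAM Journal on Numerical Analysis*, 55, 1188–1200.
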